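# A Short Proof of Quantized Policy Approximation in Setwise Continuous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi, Linder and Yüksel showed that rounding the actions of a stationary policy to finer and finer finite sets changes its cost by a vanishing amount. They assume a compact action space, bounded one-stage costs that are continuous in the action, and a transition kernel that is setwise continuous in the action. The total cost also needs a uniform tail condition, and the average cost needs ergodicity conditions and a suitable initial state. We give a shorter proof under the same assumptions. The approximating kernel is bounded by upper envelopes, one for each time step, and monotone convergence removes the envelopes one at a time. No limit theorem for varying measures and no topology on strategic measures is invoked. Under Lipschitz assumptions, and uniform geometric ergodicity for the average cost, standard perturbation identities recover and sharpen their error bounds. The same proofs cover randomized stationary policies.

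**Index Terms.** Markov decision processes, quantization, stationary policies, setwise continuity, monotone convergence.

## I. Introduction

A policy that is stored in a computer or sent over a channel of finite rate can use only finitely many actions. It is therefore natural to round the actions of a good stationary policy to a finite set and ask whether its cost survives. Saldi, Linder and Yüksel [1] proved that it does in the limit, when the action space is compact, the costs are bounded and continuous in the action, and the kernel is setwise continuous in the action. They treat the discounted cost, the total cost under a tail condition, and the average cost under ergodicity conditions; see also [2].

The difficulty is that rounding changes both the function being integrated and the law of the state. The proof in [1] imports Serfozo's convergence theorem for varying measures [3]. It applies that theorem inductively to the joint laws of the states, and deduces convergence of the strategic measures in Schäl's $ws^\infty$ topology [4]. Related results on converging models [5], [6] and on weakly continuous kernels [7] also pass to the limit in measure and integrand together; see [8] for limit theorems of this kind. The closest later work we know is Stettner's [9], on the average cost of pointwise convergent policies. It assumes convergence of the kernels in total variation, and again proves a lemma on varying measures followed by an induction on time.

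This note makes two contributions.

(i) We replace Serfozo's theorem, the convergence of joint laws and the $ws^\infty$ topology by a single inequality, (6) below. Each time step gets its own accuracy parameter, and the parameters are sent to infinity in chronological order. Every limit taken in this inequality has either a fixed integrand or a fixed measure. The approximation theorems of [1] then follow in a few lines, under their original assumptions.

(ii) Under the Lipschitz and ergodicity assumptions used for the rates in [1], we derive each error bound from one identity. The constants improve, and a logarithmic factor disappears from the average cost bound.

Several ingredients are borrowed. Tail suprema are the device behind Fatou's lemma and the relaxed limits of [10], and our envelopes are worst-case operators of the kind used in robust dynamic programming [11]. The truncation of the cost series and the two ways of identifying the limit of the invariant measures follow [1]. The identities in (ii) are standard in perturbation theory [12], [13]. What we add is the use of separately indexed envelopes, which we have not seen applied to this problem.

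Section II sets up the model. Section III gives the approximation theorems, Section IV the rates, and Section V the randomized case. Section VI concludes, and the Appendix holds the remaining proofs.

## II. Markov Decision Processes

The state space $\mathsf X$ and the action space $\mathsf A$ are Polish, and $d_{\mathsf A}$ is the metric on $\mathsf A$. In state $x$, action $a$ produces a next state with law $p(\,\cdot\,|x,a)$, where $p$ is a stochastic kernel. Let $S$ be the set of deterministic stationary policies, that is, policies $a_n=f(x_n)$ with $f:\mathsf X\to\mathsf A$ Borel measurable.

Let $c,c_0,c_1,\ldots$ be nonnegative measurable functions on $\mathsf X\times\mathsf A$, and let $\beta\in(0,1)$. A policy $\pi$ with initial law $\mu$ has total, discounted and average costs

$$
w_t(\pi,\mu)=\sum_{n\ge0}E_\mu^\pi[c_n(x_n,a_n)],\qquad
w_\beta(\pi,\mu)=\sum_{n\ge0}\beta^nE_\mu^\pi[c(x_n,a_n)],
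$$

$$
w_A(\pi,\mu)=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}E_\mu^\pi[c(x_n,a_n)].
$$

We write $x$ in place of $\mu$ when $\mu$ is the point mass at $x$.

### A. Notation and Conventions

Let $B(\mathsf X)$ be the space of bounded measurable functions on $\mathsf X$, let $\|\cdot\|$ be the supremum norm, and put $\nu(g)=\int g\,d\nu$. Probability measures $\mu_k$ converge *setwise* to $\mu$ if $\mu_k(B)\to\mu(B)$ for every Borel set $B$. Since simple functions are uniformly dense in $B(\mathsf X)$, this is the same as $\mu_k(g)\to\mu(g)$ for every $g\in B(\mathsf X)$.

Let $\mathcal C$ be the space of bounded measurable functions on $\mathsf X\times\mathsf A$ that are continuous in the action. We regard $B(\mathsf X)$ as a subspace of $\mathcal C$. For $h\in\mathcal C$, $g\in B(\mathsf X)$, and $\pi\in S$ induced by $f$, put

$$
h_f(x)=h(x,f(x)),\qquad pg(x,a)=\int g(y)\,p(dy|x,a),\qquad Q_\pi g=(pg)_f .
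$$

Thus $Q_\pi$ is the transition kernel of the state under $\pi$. It acts on measures by $(\mu Q_\pi)(g)=\mu(Q_\pi g)$, and

$$
E_\mu^\pi[h(x_n,a_n)]=\mu(Q_\pi^n h_f). \tag{1}
$$

### B. Problem Formulation

Throughout, $\pi$ and $\pi^k$ are policies in $S$ induced by $f$ and $q_k$, and we abbreviate $Q=Q_\pi$ and $Q_k=Q_{\pi^k}$.

If $\mathsf A$ is compact, it has a finite $1/k$-net $\Lambda_k$ for every $k$. Let $q_k(x)$ be a point of $\Lambda_k$ nearest to $f(x)$, with ties broken measurably. The resulting $\pi^k$ are the *quantized approximations* of $\pi$, and $q_k\to f$ uniformly. Two problems are posed in [1]:

- **(P1)** Show that the cost of $\pi^k$ converges to the cost of $\pi$.
- **(P2)** Bound the difference in terms of the size of $\Lambda_k$.

When $\pi$ is optimal, (P1) says that its quantized approximations are asymptotically optimal.

## III. Approximation of Deterministic Stationary Policies

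We label the assumptions as in [1].

- **(a)** For each $x$, the map $a\mapsto p(\,\cdot\,|x,a)$ is setwise continuous. Equivalently, $pg\in\mathcal C$ for all $g\in B(\mathsf X)$.
- **(b)** $\mathsf A$ is compact.

Assumption (b) serves only to construct the quantizers. The proofs work for any measurable $q_k$ converging pointwise to $f$, and use this convergence only in the form

$$
h_{q_k}\to h_f\ \text{ pointwise, for every }h\in\mathcal C. \tag{2}
$$

### A. Expected Total and Discounted Costs

Fix an initial law $\mu$, and consider the following assumptions.

- **(c)** The costs $c$ and $c_n$, $n\ge 0$, belong to $\mathcal C$.
- **(d)** $\tau_N:=\sup_{\tilde\pi\in S}\sum_{n>N}E_\mu^{\tilde\pi}[c_n(x_n,a_n)]\to0$ as $N\to\infty$.

**Theorem 1.** Assume (a) and (c), and let $q_k\to f$ pointwise, as holds for the quantized approximations under (b). Then $w_\beta(\pi^k,\mu)\to w_\beta(\pi,\mu)$. If (d) also holds, then $w_t(\pi^k,\mu)\to w_t(\pi,\mu)$.

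This theorem and the next rest on one proposition, proved from first principles in Appendix A.

**Proposition 1.** Assume (a). Let $q_k\to f$ pointwise and $\mu_k\to\mu$ setwise. Then, for all $h\in\mathcal C$ and $n\ge0$,

$$
\mu_k(Q_k^n h_{q_k})\to\mu(Q^n h_f).
$$

*Proof of Theorem 1.* By (c) and (d), the total costs are finite. By (1) and Proposition 1 with $\mu_k=\mu$, each term of the series $w_t(\pi^k,\mu)$ converges to the corresponding term of $w_t(\pi,\mu)$. The tails after time $N$ lie in $[0,\tau_N]$, so

$$
\limsup_{k\to\infty}|w_t(\pi^k,\mu)-w_t(\pi,\mu)|\le\tau_N .
$$

Let $N\to\infty$. The discounted cost is the case $c_n=\beta^nc$, for which $\tau_N\le\|c\|\beta^{N+1}/(1-\beta)$. ∎

### B. Expected Average Cost

For this criterion, [1] uses the following assumptions.

- **(e)** For each $\tilde\pi\in S$, the kernel $Q_{\tilde\pi}$ has exactly one invariant probability measure $\nu_{\tilde\pi}$.
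- **(f1)** Every sequence in $\{\nu_{\tilde\pi}:\tilde\pi\in S\}$ has a subsequence converging setwise to a probability measure.
- **(f2)** There is a state $y$ such that, for each Borel set $B$, $Q_{\tilde\pi}^n1_B(y)\to\nu_{\tilde\pi}(B)$ uniformly in $\tilde\pi\in S$.
- **(g)** The set $\mathsf M$ is nonempty. Here $x\in\mathsf M$ means that $\frac1N\sum_{n<N}Q_{\tilde\pi}^nc_{\tilde f}(x)\to\nu_{\tilde\pi}(c_{\tilde f})$ for every $\tilde\pi\in S$, where $\tilde f$ induces $\tilde\pi$.

**Theorem 2.** Assume (a), (c), (e), (g), and either (f1) or (f2). Let $q_k\to f$ pointwise, as holds for the quantized approximations under (b). Then $w_A(\pi^k,x)\to w_A(\pi,x)$ for every $x\in\mathsf M$.

*Proof.* See Appendix B. ∎

Theorems 1 and 2 contain the approximation theorems of [1, Sec. III]. The next example shows that the hypothesis "(f1) or (f2)" cannot simply be deleted.

**Example 1.** Let $\mathsf X=\{0,1,2,\ldots\}$, $\mathsf A=\{0,1,\frac12,\frac13,\ldots\}$ and $c(x,a)=1_{\{x\ne0\}}$. From $x\ge1$ the state moves to $x-1$. At state $0$, action $1/j$ moves the state to $j$ with probability $1/j$ and otherwise leaves it at $0$. Action $0$ leaves it at $0$. Assumptions (a), (b), (c), (e) and (g) hold, with $\mathsf M=\mathsf X$.

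The policy $f\equiv0$ has average cost $0$. The nets $\Lambda_k=\{1,\frac12,\ldots,\frac1{k+1}\}$ give $q_k\equiv\frac1{k+1}$. Under $q_k$, a cycle between visits to $0$ has mean length $2$ and mean cost $1$. Hence $w_A(\pi^k,x)=\frac12$ for all $k$.

## IV. Rates of Convergence

We turn to (P2). Put $\|\mu-\nu\|_{TV}=\sup_{\|g\|\le1}|\mu(g)-\nu(g)|$ and $\delta_k=\sup_xd_{\mathsf A}(q_k(x),f(x))$. The assumptions are now as follows.

- **(h)** $\mathsf A$ is an infinite compact subset of Euclidean space $\mathbb R^d$.
- **(j)** $c$ is bounded, and $|c(x,a)-c(x,b)|\le K_1d_{\mathsf A}(a,b)$ for all $x,a,b$.
- **(k)** $\|p(\,\cdot\,|x,a)-p(\,\cdot\,|x,b)\|_{TV}\le K_2d_{\mathsf A}(a,b)$ for all $x,a,b$.
- **(l)** There are $C>0$, $\kappa\in(0,1)$ and a probability measure $\nu_\pi$ such that $\|Q^n(\,\cdot\,|x)-\nu_\pi\|_{TV}\le C\kappa^n$ for all $x$ and all $n\ge1$.

In [1], (l) is required of every policy in $S$; we need it only for $\pi$. Under (h), covering $\mathsf A$ by equal cubes gives $k$-point sets $\Lambda_k$ for which $\delta_k\le\alpha k^{-1/d}$, with $\alpha$ depending only on $\mathsf A$. In this section the quantizers are built from these sets. Assumptions (j) and (k) give

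$$
\|c_{q_k}-c_f\|\le K_1\delta_k,\qquad \|(Q_k-Q)g\|\le K_2\delta_k\|g\|\quad\text{for }g\in B(\mathsf X). \tag{3}
$$

### A. Expected Discounted Cost

**Theorem 3.** Under (h), (j) and (k), for every initial law $\mu$,

$$
|w_\beta(\pi^k,\mu)-w_\beta(\pi,\mu)|\le\frac{\delta_k}{1-\beta}\left(K_1+\frac{\beta K_2\|c\|}{1-\beta}\right). \tag{4}
$$

The proof is in Appendix C. The bound in [1] is (4) with $\delta_k$ replaced by $\alpha k^{-1/d}$ and an extra factor $1+\beta$ on the $K_2$ term.

### B. Expected Average Cost

**Theorem 4.** Assume (h), (j), (k) and (l), and put $L=1+C\kappa/(1-\kappa)$. For every initial law $\mu$ and every $n\ge1$,

$$
|w_A(\pi^k,\mu)-w_A(\pi,\mu)|\le C\|c\|\kappa^n+\bigl(K_1+K_2\|c\|\min\{n,L\}\bigr)\delta_k. \tag{5}
$$

Letting $n\to\infty$, the error is at most $(K_1+K_2\|c\|L)\,\alpha k^{-1/d}$.

The proof is in Appendix D. For each $n\ge1$, (5) implies the bound of [1], which has $2C$ in place of $C$ and $2n-1$ in place of $\min\{n,L\}$. Optimizing that bound over $n$ gives order $k^{-1/d}\log k$. The statement in [1] also lists $n=0$. That value must be excluded, since the stated bound is then negative for large $K_2$ unless $c=0$.

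## V. Approximation of Randomized Stationary Policies

Let $RS$ be the set of randomized stationary policies. Each can be realized as $a_n=f(x_n,z_n)$, where $f:\mathsf X\times[0,1]\to\mathsf A$ is measurable and the $z_n$ are independent uniform variables [14, Lemma 1.2]. As in [1], its quantized approximations are obtained by rounding $f(x,z)$ to a nearest point $q_k(x,z)$ of $\Lambda_k$.

**Theorem 5.** Theorems 1–4 hold for randomized stationary policies, with $S$ replaced by $RS$ in their assumptions and with the conventions

$$
h_f(x)=\int_0^1h(x,f(x,z))\,dz,\qquad \delta_k=\sup_{x,z}d_{\mathsf A}(q_k(x,z),f(x,z)).
$$

*Proof.* With $Q_\pi g=(pg)_f$, formula (1) still holds. Statement (2) follows from bounded convergence in $z$, and (3) follows by integrating (j) and (k) over $z$. Beyond their stated assumptions, the proofs of Proposition 1 and Theorems 1–4 use only these three facts about the policies. ∎

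## VI. Conclusion

For bounded costs continuous in the action and kernels setwise continuous in the action, convergence of the expected cost at each fixed time follows from one envelope inequality and monotone convergence. The tail and ergodicity assumptions of [1] are needed only to pass to the infinite horizon. The argument depends on setwise continuity, because the envelopes need not be continuous in the state. It does not cover the weakly continuous models of [7].

## Appendix

### A. Proof of Proposition 1

For $m\ge1$ and $g\in B(\mathsf X)$, define

$$
T_mg=\sup_{k\ge m}Q_kg,\qquad h^{m}=\sup_{k\ge m}h_{q_k}.
$$

These are countable suprema of uniformly bounded measurable functions, so they lie in $B(\mathsf X)$. By (2), applied to $pg$ and to $h$, we have $T_mg\downarrow Qg$ and $h^m\downarrow h_f$ pointwise as $m\to\infty$.

Fix positive integers $m_0,\ldots,m_n$. If $k\ge m$ and $g\le g'$, then $Q_kg\le Q_kg'\le T_mg'$. Hence, for all $k\ge\max_im_i$,

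$$
Q_k^nh_{q_k}\le T_{m_0}T_{m_1}\cdots T_{m_{n-1}}h^{m_n}. \tag{6}
$$

The right side does not depend on $k$, so setwise convergence of $\mu_k$ gives

$$
\limsup_{k\to\infty}\mu_k(Q_k^nh_{q_k})\le\mu\bigl(T_{m_0}T_{m_1}\cdots T_{m_{n-1}}h^{m_n}\bigr).
$$

Now let $m_0\to\infty$, then $m_1\to\infty$, and so on from left to right. When the turn of $m_j$ comes, for $j<n$, the right side is $(\mu Q^j)(T_{m_j}g)$, where $g$ does not depend on $m_j$. By monotone convergence it tends to $(\mu Q^j)(Qg)=(\mu Q^{j+1})(g)$. At the last step, $(\mu Q^n)(h^{m_n})$ tends to $(\mu Q^n)(h_f)$. Therefore

$$
\limsup_{k\to\infty}\mu_k(Q_k^nh_{q_k})\le\mu(Q^nh_f).
$$

The same inequality for $-h$ completes the proof. ∎

**Remark 1.** The order of the limits is what keeps the proof elementary. Starting with $m_n$ would require moving a limit through the nonlinear operators $T_m$, which calls for uniform countable additivity. From left to right, every operator that a limit must cross has already become the kernel $Q$.

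### B. Proof of Theorem 2

Write $\nu_k=\nu_{\pi^k}$ and $\nu=\nu_\pi$. Since $x\in\mathsf M$, the costs in question are $\nu_k(c_{q_k})$ and $\nu(c_f)$. By Proposition 1 with $n=0$, it suffices to show that $\nu_k\to\nu$ setwise.

*Under (f1).* Every subsequence has a further subsequence along which $\nu_k$ converges setwise to some probability measure $\nu'$. Along it, Proposition 1 with $n=1$ gives

$$
\nu'(g)=\lim_k\nu_k(g)=\lim_k\nu_k(Q_kg)=\nu'(Qg),\qquad g\in B(\mathsf X).
$$

Thus $\nu'=\nu$ by (e), and the whole sequence converges to $\nu$.

*Under (f2).* For each Borel set $B$,

$$
|\nu_k(B)-\nu(B)|\le|Q_k^n1_B(y)-Q^n1_B(y)|+2\sup_{\tilde\pi\in S}|Q_{\tilde\pi}^n1_B(y)-\nu_{\tilde\pi}(B)|.
$$

Let $k\to\infty$ using Proposition 1, and then let $n\to\infty$ using (f2). ∎

### C. Proof of Theorem 3

Let $V=\sum_n\beta^nQ^nc_f$ and $V_k=\sum_n\beta^nQ_k^nc_{q_k}$. By (1), the two costs are $\mu(V)$ and $\mu(V_k)$. Subtracting $V=c_f+\beta QV$ from $V_k=c_{q_k}+\beta Q_kV_k$ gives

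$$
V_k-V=(c_{q_k}-c_f)+\beta(Q_k-Q)V+\beta Q_k(V_k-V).
$$

By (3), $(1-\beta)\|V_k-V\|\le(K_1+\beta K_2\|V\|)\delta_k$. Since $\|V\|\le\|c\|/(1-\beta)$, this proves (4). ∎

### D. Proof of Theorem 4

Put $\rho=\nu_\pi(c_f)$. By (l), $\|Q^ic_f-\rho\|\le C\|c\|\kappa^i$ for $i\ge1$, so $w_A(\pi,\mu)=\rho$. Let $u=\sum_{i=0}^{n-1}Q^ic_f$. Since $u-Qu=c_f-Q^nc_f$,

$$
c_{q_k}-\rho=(u-Q_ku)+r,\qquad r:=(Q^nc_f-\rho)+(c_{q_k}-c_f)+(Q_k-Q)u .
$$

Integrate against $\frac1N\sum_{i<N}\mu Q_k^i$. The contribution of $u-Q_ku$ telescopes and has absolute value at most $2\|u\|/N$. Hence $|w_A(\pi^k,\mu)-\rho|\le\|r\|$.

The first two terms of $r$ have norms at most $C\|c\|\kappa^n$ and $K_1\delta_k$. For the third, note that $\|u\|\le n\|c\|$ and $\|u-(n-1)\rho\|\le L\|c\|$. Since $Q_k-Q$ annihilates constants, (3) bounds its norm by $K_2\|c\|\min\{n,L\}\delta_k$. This proves (5). ∎
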